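# One-Epoch Optimality of Sampled Limited Memory Methods for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In massive linear inverse problems, a single pass over the data is often all that one can afford. The sampled limited memory method `slimLS` of Chung, Chung, Slagel and Tenorio keeps the $r$ most recent of $M$ blocks of rows. With unlimited memory, one epoch returns the Tikhonov solution. We ask whether another row-action method could make better use of the same $r$ blocks. The competitor may be nonlinear and may know the whole matrix in advance, and errors are measured jointly in the image and the residual. For every matrix, ordering, constant damping parameter and memory level, we prove that `slimLS` is the unique minimizer of an exponential Bayes risk. Its worst-case error is at most $\lceil\log_2(M-r)\rceil$ times the best possible, and the sharp factor is $(1/\pi+o(1))\ln(M-r)$. If only blocks at most $w$ apart interact, the factor does not depend on $M$. One epoch then meets, up to a logarithm, the classical bound for $\lfloor r/w\rfloor+1$ conjugate gradient iterations.

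## 1. Introduction

Imaging systems can produce data faster than the data can be stored or revisited. A reconstruction must then be formed in one epoch, that is, with one visit to each block of measurements. Asymptotic convergence rates say little about such a reconstruction. What matters is how far it is from the one that unlimited memory would have given.

Let $b=Ax_{\rm true}+\varepsilon$, where $A\in\mathbb R^{m\times n}$ has arbitrary shape and rank. Split $A$ and $b$ into $M$ blocks $A_k$, $b_k$ of $\ell$ rows each, numbered in the order in which they are visited. For a damping parameter $\alpha>0$ and a memory level $r\ge0$, the `slimLS` iteration of [4] is

$$
x_k=x_{k-1}-\Big(\alpha^{-1}I+\sum_{j=\max(1,k-r)}^{k}A_j^\top A_j\Big)^{-1}A_k^\top(A_kx_{k-1}-b_k),\qquad x_0=0. \tag{1}
$$

Another initial guess, or a fixed positive definite matrix in place of $I$, is covered by a change of variables. For $r\ge M-1$, the iterate $x_M$ is the minimizer $x_{\rm tik}$ of the Tikhonov functional $\Phi(x)=\alpha\|Ax-b\|^2+\|x\|^2$; see [18]. From now on we assume $N:=M-r\ge2$.

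To measure the effect of forgetting, put

$$K=\alpha^{-1}I+AA^\top,\qquad y_*=K^{-1}b,\qquad \|y\|_K^2=y^\top Ky .$$

Then $x_{\rm tik}=A^\top y_*$ and $b-Ax_{\rm tik}=y_*/\alpha$. A coefficient vector $y$ therefore gives both an image $A^\top y$ and an estimate $y/\alpha$ of the residual, and

$$
\|y-y_*\|_K^2=\|A^\top y-x_{\rm tik}\|^2+\alpha\,\|y/\alpha-(b-Ax_{\rm tik})\|^2,\qquad \|y_*\|_K^2=\Phi(x_{\rm tik}). \tag{2}
$$

Consider any method whose $k$-th step adds a combination of the rows in blocks $k-r,\dots,k$, with coefficients computed from $b_1,\dots,b_k$. The coefficients of block $j$ are final after step $j+r$. We therefore define a **memory-$r$ method** to be a measurable map $b\mapsto y$ whose $j$-th block depends only on the $b_i$ with $i\le j+r$. The map may be nonlinear and may depend on all of $A$.

This class contains `slimLS`, whose coefficient vector $y_{\rm slim}$ is given in Appendix A. It also contains block Kaczmarz and sampled gradient methods with arbitrary step size rules. It does not contain methods, such as LBFGS, that store dense combinations of older rows.

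Iteration (1) arises from recursive least squares simply by deleting old terms from the Hessian. Our question is whether the stored rows could be used better. We show that in one precise Bayesian sense they cannot, and that in the worst case the possible gain is a logarithmic factor whose leading constant we determine.

Section 2 reviews related work. Section 3 states the results, and Section 4 illustrates them on an exactly solvable problem. Section 5 concludes, and the appendices contain the proofs.

## 2. Previous works on memory and single sweeps

The convergence theorem in [4] treats $r=0$ with independent sampling. Stronger results for that damped block Kaczmarz iteration appear in [9], and an accelerated version is analyzed in [6]. At the other extreme, exact one-pass results hold as long as nothing has been forgotten [14, 18]. We know of no comparison of (1) with the best method that has the same memory.

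Herman, Lent and Hurwitz [12] computed Tikhonov solutions by applying Kaczmarz's method to the augmented matrix $[A,\ \alpha^{-1/2}I]$, which leads to the norm (2). The same device turns the first epoch of (1) into an overlapping multiplicative Schwarz sweep for $Ky=b$. For $r=0$ this is a block Gauss–Seidel sweep.

Much is known about such sweeps. Xu and Zikatanov [21] give a variational identity for the error norm, and Lemma B.2(iii) below is a form of it. Oswald [15] bounds the Gauss–Seidel error through the extreme eigenvalues and the norm of triangular truncation, which grows like $\pi^{-1}\ln N$ [1, 13]. As noted in [16], that bound does not see the ordering. See [22] for recent tight bounds on the classical cyclic Kaczmarz method. The estimate closest in form to ours is that of Smith, Solmon and Wagner [19]. In the notation of Section 3 it gives

$$e_r^2\le 1-(1-c_r^2)^{N-1}. \tag{3}$$

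This loses a factor of about $\sqrt N$ for small $c_r$, and it leaves an exponentially small gap $1-e_r$ for fixed $c_r$. We replace these by a logarithm and a power of $N$, both sharp.

Several of our tools come from other fields. Maximum entropy completions are treated in [8], and their link with exponential risk in [7]. Hassibi, Sayed and Kailath [10] showed that the memoryless LMS and normalized LMS filters minimize exponential risks of output errors. This is the closest precedent for Theorem 3.1. The quantity $\mathcal D_r$ in that theorem is the Kullback–Leibler error of Vecchia's approximation [17, 20]. We also use Arveson's distance formula [2], the sector argument of Helson and Szegő [11], a variant of Babenko's power weights [3], and the polynomial argument of Demko, Moss and Smith [5].

## 3. One-epoch properties of `slimLS`

We begin with the Gaussian model in which $x_{\rm tik}$ is the posterior mean. Here $x_{\rm true}\sim\mathcal N(0,I)$ and $\varepsilon\sim\mathcal N(0,\alpha^{-1}I)$ are independent, so $b\sim\mathcal N(0,K)$. Define

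$$
\mathcal D_r=\frac12\sum_{k=r+2}^{M}\ln\frac{\det\operatorname{Cov}(b_k\mid b_{k-r},\dots,b_{k-1})}{\det\operatorname{Cov}(b_k\mid b_1,\dots,b_{k-1})}.
$$

Each term is the mutual information between a new block and the forgotten blocks, given the stored ones.

**Theorem 3.1.** *If $b\sim\mathcal N(0,K)$, then every memory-$r$ method satisfies*

$$\ln\mathbb E\exp\big(\tfrac12\|y-y_*\|_K^2\big)\ \ge\ \mathcal D_r ,$$

*with equality if and only if $y=y_{\rm slim}$ almost surely.*

For this risk, neither nonlinearity nor advance knowledge of $A$ helps. By (2) and Jensen's inequality, the theorem also gives $\mathbb E\|x_M-x_{\rm tik}\|^2\le2\mathcal D_r$.

We now drop the statistical model. The *worst-case error* of a method is $\sup_{b\ne0}\|y-y_*\|_K/\|y_*\|_K$. Let $e_r$ be its value for `slimLS`, so that

$$\|x_M-x_{\rm tik}\|\le e_r\,\Phi(x_{\rm tik})^{1/2}\quad\text{for all } b.$$

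We compare $e_r$ with the cosine

$$
c_r=\max\frac{|u^\top K^{-1}v|}{\|u\|_{K^{-1}}\|v\|_{K^{-1}}}<1 .
$$

The maximum is over $1\le k<N$, nonzero $u$ supported on blocks $1,\dots,k$, and nonzero $v$ supported on blocks $k+r+1,\dots,M$.

**Theorem 3.2.** *For every $A$, $\alpha$ and $r$:*

1. *The least worst-case error of a memory-$r$ method is $c_r$.*
2. *We have $\operatorname{artanh}e_r\le\lceil\log_2N\rceil\operatorname{artanh}c_r$. In particular,*
$$c_r\le e_r\le\lceil\log_2N\rceil\,c_r .$$
3. *We have*
$$\frac{e_r}{\sqrt{1-e_r^2}}\le\frac{9c_r}{(1-c_r)^2}\,\lceil\log_2N\rceil\,N^{\arcsin(c_r)/\pi}.$$

The optimal method in part 1 is built from the whole of $K$, whereas `slimLS` only ever sees $r+1$ blocks. The next result gives the asymptotic worst-case gap between them.

**Theorem 3.3.** *Fix $r$ and $\alpha$. For $0<c<1$, let $h_N(c)$ be the supremum of $\operatorname{artanh}e_r$ over all matrices $A$ with $N+r$ blocks and $c_r\le c$. Then*

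$$
\frac{\arcsin c}{\pi}\ln N\ \le\ h_N(c)\ \le\ (1+o(1))\,\frac{\arcsin c}{\pi}\ln N\qquad(N\to\infty).
$$

*For any $\bar c<1$, the $o(1)$ is uniform in $r$, $\alpha$ and $c\in(0,\bar c\,]$. Moreover, over all $A$ with $N+r$ blocks and $c_r>0$,*

$$\sup\frac{e_r}{c_r}=\Big(\frac1\pi+o(1)\Big)\ln N .$$

For fixed $c$, the infimum of the gap $1-e_r$ is thus $N^{-(2/\pi)\arcsin c+o(1)}$. The proofs use only the positive definiteness of $K$, so both theorems also apply to the corresponding Gauss–Seidel and Schwarz sweeps for any positive definite system.

The dependence on $N$ disappears when the rows are local, as for a blur with compact support that is read line by line.

**Theorem 3.4.** *Let $w\ge1$ be an integer, and suppose that $A_iA_j^\top=0$ for $|i-j|>w$. Put $\kappa=1+\alpha\|A\|^2$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then*

$$e_r\le\big(4+\log_2(w\sqrt\kappa)\big)\,c_r\qquad\text{and}\qquad c_r\le2\,q^{\lfloor r/w\rfloor+1}.$$

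The last expression is the classical bound, in the same norm, for $\lfloor r/w\rfloor+1$ conjugate gradient iterations on $Ky=b$.

The choice of norm matters for the optimality statements. By (2), all upper bounds hold for the image error alone. The worst-case lower bounds carry over to the image with the factor $(\alpha\mu/(1+\alpha\mu))^{1/2}$, where $\mu=\lambda_{\min}(AA^\top)$. When the rows of $A$ are dependent, we make no optimality claim for the image alone.

## 4. Illustration

### 4.1. An exactly solvable example

Take $\ell=1$ and the two-point blur $(Ax)_k=x_k+x_{k+1}$. Then $K$ is tridiagonal, with diagonal entries $2+\alpha^{-1}$ and off-diagonal entries $1$. Let $q$ correspond to the limiting value $\kappa=1+4\alpha$. The $j\times j$ section of $K$ has determinant $d_j=(q^{-j-1}-q^{j+1})/(q^{-1}-q)$.

The matrix $K^{-1}$ is the covariance of a Gauss–Markov chain, with entries $(-1)^{i+j}d_{i-1}d_{M-j}/d_M$ for $i\le j$. Hence $c_r$ is the largest absolute correlation at distance $r+1$.

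In Lemma B.2(iii), the matrix $U\Delta^{-1}U^\top$ is diagonal. Its first $N-1$ entries equal $1/(d_rd_{r+1})$, and the others vanish. Therefore $e_r^2/(1-e_r^2)\to\alpha/(d_rd_{r+1})$ as $M\to\infty$, and we obtain

$$c_r\to q^{r+1},\qquad e_r\to\frac{(1+q)\,q^{r+1}}{1+q^{2r+3}} .$$

In particular, the base $q$ in Theorem 3.4 cannot be improved. For $\alpha=20$ we have $q=0.8$, and the limits are as follows.

| $r$ | 0 | 4 | 9 | 19 | 29 |
|---|---|---|---|---|---|
| best memory-$r$ method | 0.800 | 0.328 | 0.107 | 0.0115 | 0.00124 |
| `slimLS` | 0.952 | 0.543 | 0.192 | 0.0208 | 0.00223 |

### 4.2. Computational considerations

For local rows, Theorem 3.4 gives a rule for the memory level. Since $q\le\exp(-2/\sqrt\kappa)$, one epoch achieves $e_r\le\delta$ whenever

$$r\ge\tfrac12\,w\sqrt\kappa\,\ln\frac{8+2\log_2(w\sqrt\kappa)}{\delta},$$

however long the data stream is.

Shuffling the blocks can destroy this benefit. In the example, fix $r$ and use a uniformly random order. With probability tending to one, the two middle rows of the original matrix are visited more than $r$ steps apart. Their absolute correlation in $K^{-1}$ tends to $q$. By Theorem 3.2, every memory-$r$ method then has worst-case error at least $q-o(1)$, compared with the optimum $q^{r+1}$ in the natural order.

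## 5. Conclusions

Deleting old blocks from the Hessian is an optimal use of a window of rows over one epoch, as measured by the exponential risk in the norm (2). In the worst case it is optimal up to the sharp factor $(1/\pi+o(1))\ln(M-r)$. For local forward models, memory can take the place of repeated passes over the data. Varying damping parameters and optimality over several epochs are not treated here.

## Appendix A. `slimLS` as a sequence of projections

Let $\Omega_k$ be the set of row indices in blocks $\max(1,k-r),\dots,k$. For an index set $\Omega$, write $A_\Omega$ for the corresponding rows of $A$ and $K_\Omega$ for the principal submatrix of $K$. The identity

$$(\alpha^{-1}I+A_\Omega^\top A_\Omega)^{-1}A_\Omega^\top=A_\Omega^\top K_\Omega^{-1}$$

shows that $x_k=A^\top\tilde y_k$. Here $\tilde y_0=0$, and $\tilde y_k-\tilde y_{k-1}$ is supported on $\Omega_k$, where it equals

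$$K_{\Omega_k}^{-1}\begin{bmatrix}0\\ b_k-A_kx_{k-1}\end{bmatrix}. \tag{A.1}$$

We set $y_{\rm slim}=\tilde y_M$.

We claim that $b-K\tilde y_k$ vanishes on $\Omega_k$. Since $\tilde y_{k-1}$ vanishes on block $k$, the residual $b-K\tilde y_{k-1}$ equals $b_k-A_kx_{k-1}$ on that block. By induction it vanishes on the rest of $\Omega_k$. So (A.1) equals $K_{\Omega_k}^{-1}(b-K\tilde y_{k-1})_{\Omega_k}$, which proves the claim.

It follows that step $k$ adds the $K$-orthogonal projection of $y_*-\tilde y_{k-1}$ onto the vectors supported on $\Omega_k$. The sets $\Omega_1\subset\dots\subset\Omega_{r+1}$ are nested, so the first $r+1$ steps combine into one. An epoch therefore consists of $N$ projections, on the windows $W_k$ formed by blocks $k,\dots,k+r$.

## Appendix B. Proofs for Section 3

Let $K$ be any symmetric positive definite $m\times m$ matrix. A *sweep* $\mathcal W=(W_1,\dots,W_N)$ is a list of intervals that cover $\{1,\dots,m\}$ and whose left and right endpoints increase strictly. Let $P_k$ be the $K$-orthogonal projection onto the vectors supported on $W_k$. The sweep computes

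$$y^{(0)}=0,\qquad y^{(k)}=y^{(k-1)}+P_k(y_*-y^{(k-1)}).$$

Its worst-case error is $e(\mathcal W)=\|(I-P_N)\cdots(I-P_1)\|_K$.

Put $W_0=W_{N+1}=\emptyset$. The incoming sets $\mathcal I_k=W_k\setminus W_{k-1}$ partition $\{1,\dots,m\}$ into consecutive intervals, and so do the outgoing sets $\mathcal O_k=W_k\setminus W_{k+1}$. Let $c(\mathcal W)$ be the largest cosine, in the inner product of $K^{-1}$, between vectors supported on $\bigcup_{i\le k}\mathcal O_i$ and on $\bigcup_{j>k}\mathcal I_j$, over all $k<N$. For $N=1$ we put $c(\mathcal W)=0$. For the sweep of Appendix A, $e(\mathcal W)=e_r$ and $c(\mathcal W)=c_r$.

For an $m\times m$ matrix $X$ we use the following notation.

- $X_{ij}$ is the block with rows $\mathcal O_i$ and columns $\mathcal I_j$.
- $\mathcal T(X)$ keeps the blocks with $i<j$ and sets the others to zero.
- $X^{[k]}=(X_{ij})_{i\le k<j}$ is the $k$-th *corner*.

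A map $b\mapsto y$ is *causal* if, for each $i$, its entries in $\mathcal O_i$ depend only on the entries of $b$ in $\bigcup_{j\le i}\mathcal I_j$. For the sweep of Appendix A, the causal maps are the memory-$r$ methods. A matrix $Y$ is causal exactly when $\mathcal T(Y)=0$. Multiplication on either side by a lower triangular matrix preserves causality. Likewise, multiplication by an upper triangular matrix preserves the property $\mathcal T(X)=X$.

Arveson's distance formula [2] states that

$$\min_{\mathcal T(Y)=0}\|X-Y\|=\max_k\|X^{[k]}\|. \tag{B.1}$$

Finally, write $K=LL^\top=RR^\top$ with $L$ lower and $R$ upper triangular. The matrix $S=R^\top K^{-1}L=R^{-1}L$ is orthogonal. If $b=L\xi$, then

$$\|y_*\|_K=\|\xi\|,\qquad\|y_*-y\|_K=\|S\xi-R^\top y\|. \tag{B.2}$$

A linear method $y=Yb$ thus has the *error matrix* $S-R^\top YL$. As $Y$ ranges over the causal matrices, the error matrix ranges over all $X$ with $\mathcal T(X)=\mathcal T(S)$.

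**Lemma B.1.** *We have $c(\mathcal W)=\max_k\|S^{[k]}\|$. This number is the least worst-case error of a causal map, and a linear map attains it.*

*Proof.* The matrix $R$ maps the vectors supported on an initial interval onto themselves, and $L$ does the same for a final interval. Both are isometries from the Euclidean norm to the $K^{-1}$-norm. Since $u^\top Sv=(Ru)^\top K^{-1}(Lv)$, the first claim follows. By (B.1), a causal matrix attains the error $c(\mathcal W)$.

Conversely, take a causal map and a unit vector $\xi$ supported on $\bigcup_{j>k}\mathcal I_j$. The two data vectors $\pm L\xi$ vanish on $\bigcup_{j\le k}\mathcal I_j$. They therefore give the same restriction $z$ of $R^\top y$ to $\bigcup_{i\le k}\mathcal O_i$. By (B.2), one of the two errors is at least $\max_\pm\|\pm S^{[k]}\xi-z\|\ge\|S^{[k]}\xi\|$. ∎

We next describe the sweep itself. The residual $b-Ky^{(k-1)}$ vanishes on $W_{k-1}$. Let $\rho_k$ be its restriction to $\mathcal I_k$. Step $k$ adds $Z_k\rho_k$, where $Z_k$ consists of the last $|\mathcal I_k|$ columns of $K_{W_k}^{-1}$, padded with zero rows. Put

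$$Z=[Z_1,\dots,Z_N],\quad U=\mathcal T(KZ),\quad Q=KZ-U,\quad\Delta=\operatorname{diag}(Z_k^\top KZ_k)\succ0 .$$

The matrix $KZ_k$ vanishes on $W_k\setminus\mathcal I_k$ and is the identity on $\mathcal I_k$. Its part to the left of $W_k$ belongs to $U$. Hence $Q$ is unit lower triangular, and the definition of $\rho_k$ reads $Q\rho=b$. Applying Pythagoras' theorem at each step for the last identity, we get

$$
b=Q\rho,\quad y^{(N)}=Z\rho,\quad K(y^{(N)}-y_*)=U\rho,\quad \|y_*\|_K^2-\|y^{(N)}-y_*\|_K^2=\rho^\top\Delta\rho. \tag{B.3}
$$

The matrix $ZQ^{-1}$ is causal. Let $E$ be its error matrix, so that $e:=e(\mathcal W)=\|E\|$.

**Lemma B.2.**

(i) *$I-E^\top E=L^\top Q^{-\top}\Delta Q^{-1}L$. In particular, $e<1$.*

(ii) *The matrix $G=E(I-E^\top E)^{-1}$ satisfies $\mathcal T(G)=G$. The matrix $E$ vanishes in the columns $\mathcal I_1$ and in the rows $\mathcal O_N$.*

(iii) *$e/\sqrt{1-e^2}=\|R^{-1}U\Delta^{-1/2}\|$.*

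*Proof.* Part (i) is the last identity in (B.3). The third identity gives $E=-R^{-1}UQ^{-1}L$. Therefore

$$G=-R^{-1}(U\Delta^{-1})Q^\top L^{-\top},\qquad GE^\top=R^{-1}U\Delta^{-1}U^\top R^{-\top}.$$

In the first formula, $U\Delta^{-1}$ is fixed by $\mathcal T$ and the other factors are upper triangular. So $\mathcal T(G)=G$. The rest of (ii) follows because $E$ and $G$ have the same range and null space. The second formula gives (iii), since $\|GE^\top\|=e^2/(1-e^2)$. ∎

**Proof of Theorem 3.1.** Let $y$ be causal, and put

$$\delta=y-y^{(N)},\qquad\chi=\delta^\top U\rho+\tfrac12\|\delta\|_K^2 .$$

By (B.3),

$$\tfrac12\|y-y_*\|_K^2-\tfrac12b^\top K^{-1}b=\chi-\tfrac12\rho^\top\Delta\rho .$$

Since $\det Q=1$, the substitution $b=Q\rho$ gives

$$\mathbb E\exp\big(\tfrac12\|y-y_*\|_K^2\big)=(\det K\det\Delta)^{-1/2}\;\widetilde{\mathbb E}\exp\chi ,$$

where $\rho\sim\mathcal N(0,\Delta^{-1})$ under $\widetilde{\mathbb E}$. Under this law the $\rho_k$ are independent and centered.

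The part of $\delta$ in $\mathcal O_i$ is a function of $\rho_1,\dots,\rho_i$. The part of $U\rho$ in $\mathcal O_i$ is linear in $\rho_{i+1},\dots,\rho_N$. Hence $\widetilde{\mathbb E}\chi=\frac12\widetilde{\mathbb E}\|\delta\|_K^2$ when the right side is finite. When it is infinite, the same equality follows from $\chi\ge\frac14\|\delta\|_K^2-\|U\rho\|_{K^{-1}}^2$. By Jensen's inequality, $\widetilde{\mathbb E}\exp\chi\ge1$, with equality exactly when $\delta=0$ almost everywhere.

It remains to identify the constant. The block $Z_k^\top KZ_k$ is the trailing diagonal block of $K_{W_k}^{-1}$. Its inverse is the covariance of $b_{\mathcal I_k}$ given the other entries in $W_k$. Also, $\det K$ is the product of the determinants of the covariances of $b_{\mathcal I_k}$ given all earlier entries. Thus $(\det K\det\Delta)^{-1/2}=\exp\mathcal D_r$. ∎

A linear method with error matrix $X$, $\|X\|<1$, has exponential risk $\det(I-X^\top X)^{-1/2}$. The proof therefore also shows that

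$$E\text{ is the unique maximizer of }\det(I-X^\top X)\text{ subject to }\|X\|<1,\ \mathcal T(X)=\mathcal T(S). \tag{B.4}$$

Write $h(\mathcal W)=\operatorname{artanh}e(\mathcal W)$. We will use the following standard fact.

**(F)** For a positive definite matrix with $2\times2$ blocks, the cosine between the two coordinate subspaces is the same as for its inverse.

Indeed, a block diagonal congruence reduces the matrix to a direct sum of an identity and matrices $\begin{bmatrix}1&\sigma\\ \sigma&1\end{bmatrix}$.

**Lemma B.3.** *Split $\mathcal W$ into consecutive runs $\mathcal W^1,\dots,\mathcal W^p$, and let $V_i$ be the union of the windows in $\mathcal W^i$. Regard $\mathcal V=(V_1,\dots,V_p)$ as a sweep for $K$, and $\mathcal W^i$ as a sweep for $K_{V_i}$. Then:*

(i) *$c(\mathcal V)\le c(\mathcal W)$ and $c(\mathcal W^i)\le c(\mathcal W)$.*

(ii) *$h(\mathcal W)\le h(\mathcal V)+\max_ih(\mathcal W^i)$.*

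(iii) *$h(\mathcal W)\le\lceil\log_2N\rceil\operatorname{artanh}c(\mathcal W)$, and $e(\mathcal W)\le\lceil\log_2N\rceil\,c(\mathcal W)$.*

*Proof.* (i) The corners for $\mathcal V$ are among those for $\mathcal W$, which gives the first inequality. For the second, let $\Sigma$ be the Schur complement of $K$ obtained by eliminating $W_k\cap W_{k+1}$. Its inverse is the submatrix of $K^{-1}$ on the remaining indices. By (F), $\|S^{[k]}\|$ is the $\Sigma$-cosine between the indices to the left of $W_{k+1}$ and those to the right of $W_k$. If both windows lie in run $i$, passing to $K_{V_i}$ replaces $\Sigma$ by a principal submatrix. This cannot increase the cosine.

(ii) Let $\Pi_i$ be the $K$-orthogonal projection onto the vectors supported on $V_i$. The product of the factors $I-P_k$ in run $i$ equals $(I-\Pi_i)+T_i\Pi_i$, where $T_i$ acts on the range of $\Pi_i$ and has norm $e(\mathcal W^i)$. Let $t=\max_ie(\mathcal W^i)<1$. The case $t=0$ is trivial. Otherwise define

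$$T(z)=\Big(I-\Pi_p+\frac ztT_p\Pi_p\Big)\cdots\Big(I-\Pi_1+\frac ztT_1\Pi_1\Big),\qquad z\in\mathbb C .$$

For $|z|\le1$, each factor is an orthogonal direct sum of contractions. Also $\|T(0)\|_K=e(\mathcal V)<1$ and $\|T(t)\|_K=e(\mathcal W)$. For $K$-unit vectors $u$ and $v$, the polynomial $f(z)=u^\top KT(z)v$ therefore maps the unit disc into itself. The Schwarz–Pick lemma gives

$$\operatorname{artanh}|f(t)|\le\operatorname{artanh}|f(0)|+\operatorname{artanh}t .$$

Maximizing over $u$ and $v$ proves (ii).

(iii) For two windows, Lemma B.2(ii) gives $E=\mathcal T(S)$, so $e=c$. For general $N$, split the sweep into two halves and use (i), (ii) and induction. The bound on $e$ follows because $\tanh$ is subadditive on $[0,\infty)$. ∎

The next lemma reduces every memory level to $r=0$. It is an analogue of removing initial parameters in Schur's algorithm.

**Lemma B.4.** *Fix $N$ and $\ell$. The set of pairs $(e_r,c_r)$ arising from positive definite matrices with $N+r$ blocks of size $\ell$ does not depend on $r$.*

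*Proof.* For the sweep of Appendix A, all blocks $S_{ij}$ with $i<j$ have size $\ell\times\ell$. Call them the *data*. They determine $c_r$ by Lemma B.1.

Delete the zero columns $\mathcal I_1$ and zero rows $\mathcal O_N$ from $E$ to obtain a matrix $\widehat E$ of order $(N-1)\ell$. By (B.4), $\widehat E$ is the unique maximizer of $\det(I-X^\top X)$ among the strict contractions of that order whose block upper triangle, diagonal included, consists of the data. So the data also determine $e_r$, in a way that does not involve $r$. It remains to realize the same data at any other memory level $r'$.

Place $\widehat E$ in the top right corner of a zero matrix of order $(N+r')\ell$, and call the result $X$. In the rest of this proof, blocks refer to the uniform $\ell\times\ell$ partition. We construct, one block row at a time, an orthogonal matrix $O$ that agrees with $X$ strictly above the block diagonal.

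Suppose the first $k-1$ block rows have been chosen and are orthonormal. Let $B$ consist of their first $k$ block columns. Let $C$ be the part of $X$ in block rows $\le k$ and block columns $>k$, and put $\Gamma=I-CC^\top\succ0$. Then $BB^\top$ is the leading submatrix of $\Gamma$. Thus $B$ and the first $k-1$ block rows of $\Gamma^{1/2}$ have the same Gram matrix. There is hence an orthogonal $\Theta$ such that $\Gamma^{1/2}\Theta$ begins with the rows of $B$. The matrix $[\Gamma^{1/2}\Theta,\ C]$ supplies the first $k$ block rows of $O$.

The leading principal block submatrices $\Gamma^{1/2}\Theta$ of $O$ are invertible. So $O$ has a block LU factorization, which we write as $O=\widetilde R^\top\widetilde L^{-\top}$ with $\widetilde R$ block upper and $\widetilde L$ block lower triangular. Orthogonality gives

$$K':=\widetilde R\widetilde R^\top=\widetilde L\widetilde L^\top .$$

The triangular factors of $K'$ differ from $\widetilde R$ and $\widetilde L$ by block diagonal orthogonal matrices. So the matrix $S$ of $K'$ equals $O$ up to such factors on the two sides. These factors affect neither the corner norms nor the norm of the maximizer. Hence $K'$ gives the pair $(e_r,c_r)$ at memory level $r'$. ∎

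**Lemma B.5.** *Let $H\succ0$ have $s$ diagonal blocks of any sizes, and let $D_H$ be its block diagonal part. Suppose that the $H$-cosine between the first $k$ blocks and the remaining blocks is at most $c\in(0,1)$ for every $k$. With $\gamma=\frac2\pi\arcsin c$ and $\beta=6\frac{1+c}{1-c}$,*

$$H\preceq\beta s^\gamma D_H,\qquad D_H\preceq(1-c^2)^{-2}\beta s^\gamma H .$$

*Proof.* We may assume $s\ge2$. Apply Lemma B.1 with $K=H^{-1}$ and the blocks as windows. It gives a block lower triangular $Y$ with

$$|\zeta^*(H-Y)\zeta|\le c\,\zeta^*H\zeta\qquad\text{for all complex }\zeta. \tag{B.5}$$

Fix a real $u\ne0$ and put $g(z)=\sum_{i\ge j}z^{i-j}u_i^\top Y_{ij}u_j$. For $|z|=1$ we have $g(z)=\zeta^*Y\zeta$ with $\zeta_j=z^{-j}u_j$. By (B.5), $\operatorname{Re}g>0$ and $|\arg g|\le\gamma\pi/2$ on the unit circle. By the Poisson formula, the same holds in the disc.

Thus $g^{1/\gamma}$ has nonnegative real part and is positive at $0$. The Herglotz representation gives

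$$|g(z)|\le g(0)\Big(\frac{1+|z|}{1-|z|}\Big)^\gamma .$$

Take $t=1-1/s$. The maximum principle for the polynomial $z^{s-1}g(1/z)$ yields

$$g(1)\le t^{1-s}\max_{|z|=t}|g(z)|\le3(2s)^\gamma g(0)\le6s^\gamma g(0).$$

By (B.5), $g(1)\ge(1-c)u^\top Hu$ and $g(0)\le(1+c)u^\top D_Hu$. This proves the first inequality.

If two vectors $a$ and $a'$ have cosine at most $c$, then $\|a+a'\|^2\ge(1-c^2)\|a\|^2$. Using this twice gives $\|v\|_H^2\ge(1-c^2)^2v_j^\top H_{jj}v_j$. Minimizing over the other blocks of $v$ gives $H_{jj}\preceq(1-c^2)^{-2}[(H^{-1})_{jj}]^{-1}$. By (F), the first inequality also applies to $H^{-1}$, so $(D_{H^{-1}})^{-1}\preceq\beta s^\gamma H$. The second inequality follows. ∎

**Proof of Theorem 3.2.** Parts 1 and 2 follow from Lemmas B.1 and B.3(iii). For part 3 we may assume $c=c_r>0$ and, by Lemma B.4, $r=0$. By (F), $K$ satisfies the hypothesis of Lemma B.5.

With $D=D_K$ we have $Z=\Delta=D^{-1}$ and $U=\mathcal T(K)D^{-1}$. Lemma B.2(iii) becomes

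$$\frac e{\sqrt{1-e^2}}=\max\big\{v^\top\mathcal T(K)u:\ \|v\|_K=\|u\|_D=1\big\}.$$

Let $p=\lceil\log_2N\rceil$. Pad $K$ with identity blocks, and $u$ and $v$ with zeros, to reach $2^p$ blocks. Then

$$v^\top\mathcal T(K)u=\sum_{s=1,2,4,\dots,2^{p-1}}\ \sum_{(B,B')}v_B^\top Ku_{B'} .$$

Here $B$ and $B'$ are the left and right halves of a dyadic interval of $2s$ blocks, and subscripts denote restriction.

Fix $s$. Apply the first inequality of Lemma B.5 inside each dyadic interval $B$ of length $s$. Apply the second to the partition of $K$ into these intervals. This gives

$$\sum_B\|u_B\|_K^2\le\beta s^\gamma,\qquad\sum_B\|v_B\|_K^2\le(1-c^2)^{-2}\beta\,(2^p/s)^\gamma .$$

Each term $v_B^\top Ku_{B'}$ is at most $c\|v_B\|_K\|u_{B'}\|_K$. By the Cauchy–Schwarz inequality, each of the $p$ inner sums is at most

$$\frac{c\beta}{1-c^2}\,2^{p\gamma/2}\le\frac{6\sqrt2\,c}{(1-c)^2}\,N^{\gamma/2}.$$

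Since $6\sqrt2<9$, part 3 follows. ∎

**Proof of Theorem 3.3.** *Upper bound.* Consider a sweep with at most $s$ windows. Let $\theta_\nu=(2\nu-1)\pi/s$ for $1\le\nu\le s$. By discrete Fourier inversion, as in [13], the sum

$$\sum_{\nu=1}^s\frac{2\exp(\mathrm id\theta_\nu)}{s(1-\exp(-\mathrm i\theta_\nu))}$$

equals $1$ for integers $0\le d<s$ and $-1$ for $-s<d<0$. Multiplying each block $X_{ij}$ by $\exp(\mathrm i(i-j)\theta)$ preserves the norm of $X$. Hence $\|\mathcal T(X)\|\le\tau_s\|X\|$, where

$$\tau_s=\frac12+\frac1{2s}\sum_{\nu=1}^s\frac1{\sin(\theta_\nu/2)}=\frac{\ln s}\pi+O(1).$$

Suppose $c(\mathcal W)\le c$. By Lemma B.1 there is an $X$ with $\|X\|\le c$ and $\mathcal T(X)=\mathcal T(E)$. Lemma B.2(ii) gives $G=\mathcal T(X)+\mathcal T(G-E)$. Since $\|G\|=e/(1-e^2)$ and $\|G-E\|=e^3/(1-e^2)$, Lemma B.3(iii) yields

$$e\le\tau_s(c+e^3)\le\tau_sc\,\big(1+\lceil\log_2s\rceil^3c^2\big).$$

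Given $\delta>0$, fix $s\ge2$ with $\tau_s\le(1+\delta)\pi^{-1}\ln s$. By the last display there is a $c_*>0$ such that, for $c\le c_*$, all these sweeps satisfy $h\le(1+\delta)\tau_sc$.

A sweep with at most $s^p$ windows splits into at most $s$ runs of at most $s^{p-1}$ windows each. Lemma B.3 and induction on $p$ give

$$h_N(c)\le\lceil\log_sN\rceil(1+\delta)\tau_sc\le(1+\delta)^2\,\frac{\arcsin c}\pi\,(\ln N+\ln s)\qquad(c\le c_*).$$

For $c_*\le c\le\bar c$, use Theorem 3.2(3) and $\sinh(\operatorname{artanh}e)=e/\sqrt{1-e^2}$. They give $h_N(c)\le\pi^{-1}\arcsin(c)\ln N+O(\ln\ln N)$, uniformly in this range. As $\delta$ was arbitrary, the upper bound follows.

*Lower bound.* Scaling $K$ changes neither $e_r$ nor $c_r$, and a sufficiently large multiple of any $K\succ0$ has the form $\alpha^{-1}I+AA^\top$. By Lemma B.4, it therefore suffices to construct $K$ for $r=0$ and $\ell=1$.

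Let $J$ be the $N\times N$ lower shift matrix, and put

$$\gamma=\frac2\pi\arcsin c,\qquad f(z)=\Big(\frac{1+z}{1-z}\Big)^\gamma,\qquad F=f(J),\qquad K=\frac{F+F^\top}2 .$$

The matrix $F$ is real and unit lower triangular. Since $\gamma<1$, the function $f$ lies in the Hardy space $H^1$, and

$$\zeta^*F\zeta=\frac1{2\pi}\int_{|z|=1}f(z)\Big|\sum_j\zeta_jz^j\Big|^2|dz| .$$

On the circle, $|\arg f|=\gamma\pi/2$ almost everywhere. Hence $K\succ0$, and the skew-symmetric matrix $\Xi=K^{-1/2}(F-K)K^{-1/2}$ has norm at most $\tan(\gamma\pi/2)$. The causal method $y=F^{-1}b$ has worst-case error

$$\|\Xi(I+\Xi)^{-1}\|\le\sin(\gamma\pi/2)=c .$$

So $c_0\le c$ by Lemma B.1.

For the sweep, $Z=\Delta=I$ and $Q=(F+I)/2$. With $\Psi=(F+I)^{-1}(F-I)$ we get $Q^{-1}KQ^{-\top}=I-\Psi\Psi^\top$. By Lemma B.2(i), this matrix has the same eigenvalues as $I-E^\top E$. Thus $e_0=\|\Psi\|$.

As finite power series in $J$, we have $\operatorname{artanh}\Psi=\frac12\log F=\gamma\operatorname{artanh}J$. The Taylor coefficients of $\operatorname{artanh}$ are nonnegative. Testing on the constant vector gives

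$$\operatorname{artanh}e_0\ge\gamma\|\operatorname{artanh}J\|\ge\gamma\sum_{d\ \rm odd}\varphi(d),\qquad\varphi(t)=\max\Big(\frac1t-\frac1N,\,0\Big).$$

Since $\varphi$ is convex, the trapezoidal rule with step $2$ gives

$$2\sum_{d\ \rm odd}\varphi(d)\ge\varphi(1)+\int_1^\infty\varphi(t)\,dt=\ln N .$$

This proves the lower bound.

*The ratio.* Letting $c\to0$ in the example gives $\sup e_r/c_r\ge\pi^{-1}\ln N$. Conversely, if $c_r\ge\pi/\ln N$, then $e_r/c_r\le\pi^{-1}\ln N$ because $e_r<1$. Otherwise $e_r\le h_N(c_r)\le(1+o(1))\pi^{-1}c_r\ln N$. ∎

**Proof of Theorem 3.4.** Suppose that at least $d$ blocks lie strictly between the supports of $u$ and $v$, and put $p=\lfloor d/w\rfloor+1$. Then $u^\top K^jv=0$ for $0\le j<p$. The spectrum of $K$ lies in $[\alpha^{-1},\kappa\alpha^{-1}]$. A scaled Chebyshev polynomial $\psi$ of degree $p$ satisfies $\psi(0)=1$ and $\|\psi(K)\|\le2q^p$. Therefore

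$$|u^\top K^{-1}v|=|u^\top K^{-1}\psi(K)v|\le2q^p\,\|u\|_{K^{-1}}\|v\|_{K^{-1}}. \tag{B.6}$$

Taking $d=r$ proves the bound on $c:=c_r$.

Now split the sweep into runs of $s=w\lceil\sqrt\kappa\,\rceil$ windows, the last possibly shorter. Let $\mathcal V$ be the coarse sweep of Lemma B.3, and let $Z$, $U$ and $\Delta$ refer to $\mathcal V$. Given $\rho$, put $z_k=Z_k\rho_k$. Then $U\rho=\sum_{k\ge2}g_k$, where $g_k$ is the part of $Kz_k$ to the left of $V_k$. The remainder $g_k'=Kz_k-g_k$ is supported to the right of $V_{k-1}$.

In the rest of the proof, unmarked norms and inner products are those of $K^{-1}$. Disjoint supports give $\langle g_k,Kz_k\rangle=g_k^\top z_k=0$. Hence

$$\|g_k'\|^2=\|z_k\|_K^2+\|g_k\|^2,\qquad\|g_k\|^2=-\langle g_k,g_k'\rangle\le c\,\|g_k\|\|g_k'\| ,$$

and so $\|g_k\|^2\le\frac{c^2}{1-c^2}\|z_k\|_K^2$.

The vector $g_k$ is supported on the $w$ blocks just before $V_k$. Thus at least $js-w$ blocks separate $g_k$ from $g_{k+j}$. By (B.6), their cosine is at most $2q^{j\sqrt\kappa}\le2\exp(-2j)$. It follows that

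$$\|U\rho\|^2\le\Big(1+4\sum_{j\ge1}\exp(-2j)\Big)\sum_k\|g_k\|^2\le\frac{2c^2}{1-c^2}\,\rho^\top\Delta\rho .$$

Lemma B.2(iii) gives $\sinh h(\mathcal V)\le\sqrt2\sinh(\operatorname{artanh}c)$, so $h(\mathcal V)\le2\operatorname{artanh}c$. By Lemma B.3,

$$\operatorname{artanh}e_r\le(2+\lceil\log_2s\rceil)\operatorname{artanh}c .$$

The subadditivity of $\tanh$ and the bound $s\le2w\sqrt\kappa$ complete the proof. ∎
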